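# Clarke stationarity in smoothed stochastic programs: a rigidity theorem for smoothing rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math. Program. 119:371–401, 2009) smooth a nonsmooth stochastic program scenario by scenario and show that limits of the resulting stationary points are weakly stationary. We determine when such limits are Clarke stationary. We consider arbitrary rules, possibly nonlinear and nonlocal, that smooth every Lipschitz function of $m\ge2$ variables. For a function with Lipschitz constant $L$, the error must be at most $\alpha\epsilon L$ and the gradient must be $\beta L/\epsilon$-Lipschitz. We prove that such a rule gives Clarke stationary limits on all problems with two scenarios and a smooth deterministic cost if and only if it is asymptotically a convolution with a probability density. It then gives Clarke stationary limits for every distribution and every integrand with an integrable Lipschitz modulus, subject to measurability. The same holds w.p.1 for sample average approximations when $\log(1/\epsilon_N)=o(N)$. As an application, Clarke stationarity forces $\alpha\beta\ge\sqrt m/2$, which is sharp within a factor of two, whereas weak stationarity is attained with $\alpha\beta=1$.

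**Keywords** Smoothing method · Sample average approximation · Clarke stationary points · Gradient consistency · Mollifiers

**Mathematics Subject Classification** 90C15 · 49J52 · 26B35

## 1 Introduction

We study the stochastic program

$$\min_{x\in\mathcal X}\ F(x):=\mathbb E[f(x,\xi)],\tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is closed and convex, and $f(\cdot,\xi)$ is Lipschitz but need not be convex or Clarke regular. A common approach replaces each $f(\cdot,\xi)$ by a smooth function $\hat f(\cdot,\xi,\epsilon)$. One then seeks a stationary point of

$$\min_{x\in\mathcal X}\ \mathbb E[\hat f(x,\xi,\epsilon)],\tag{1.2}$$

or, given an i.i.d. sample $\xi^1,\dots,\xi^N$, of the sample average approximation (SAA)

$$\min_{x\in\mathcal X}\ \hat f_N(x,\epsilon):=\frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon).\tag{1.3}$$

Xu and Zhang [21] analyze this approach for a general class of smoothings. Their key hypothesis is *gradient consistency*: limits of gradients of a smoothed scenario belong to the Clarke generalized gradient of that scenario. They conclude that accumulation points are *weakly stationary*, that is, $0\in\mathbb E[\partial_xf(x,\xi)]+\mathcal N_{\mathcal X}(x)$.

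The Clarke optimality condition of (1.1) is the stronger inclusion $0\in\partial F(x)+\mathcal N_{\mathcal X}(x)$, and the gap appears in very simple problems. Take two equally likely scenarios $(2x_1)_+$ and $-2(x_1)_+$, and add the deterministic cost $-x_1/4$. The true objective is $-x_1/4$, which has no stationary point. Now use the quadratic smoothing of $t_+$ from [21, Example 3.1], whose derivative on $[-\epsilon,\epsilon]$ is $(t+\epsilon)/(2\epsilon)$. The smoothed objective is stationary at $x_1=\epsilon/2$ for every $\epsilon$.

Later work has approached this gap through special classes of functions. Gradient consistency for composite functions is developed in [7,9]. Burke, Chen and Sun [6] use smoothing to approximate Clarke subgradients of expectations of composite max integrands. For SAA without smoothing, Tian and Royset show that limits of stationary points can fail to be stationary [19], and that separability or definability assumptions prevent this [20]. For general Lipschitz functions there is a classical remedy. Convolution with a probability density is gradient consistent ([13], [17, Theorem 9.67]) and commutes with expectation, so it gives Clarke stationary limits in (1.2).

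We ask which other ways of smoothing have this property. A *smoothing rule* assigns a smooth approximation to every globally Lipschitz function. We require only uniform bounds of order $\epsilon$ on the error and of order $1/\epsilon$ on the curvature (Definition 3.1). Linearity, locality, translation invariance and continuous dependence on the function are not assumed. For $m\ge2$ we prove the following.

* A rule gives Clarke stationary limits on all problems with two scenarios and a $C^1$ deterministic cost if and only if it is asymptotically a convolution (Theorem 3.1). With one scenario the requirement is just gradient consistency, which nonlinear rules can meet. The second scenario forces linearity, locality and translation invariance in the limit.
* A rule that passes this test gives Clarke stationary limits in (1.2) for every distribution, under standard measurability and integrability conditions. It also does so w.p.1 in (1.3) if $\log(1/\epsilon_N)=o(N)$ (Theorem 4.1).
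* For such a rule, the product of the error and curvature constants is at least $\sqrt m/2$ (Theorem 5.1). Bounds of this type are known for particular randomized smoothings [12] and for smoothing algorithms with few oracle calls [15]. Ours places no limit on computation.

The main new assertion is that convolution is necessary. The results concern rules defined on all Lipschitz functions, and they do not classify schemes designed only for a restricted family of formulas.

Section 2 proves a decomposition result for Lipschitz functions. Section 3 uses it to characterize the smoothing rules. Section 4 treats SAA, and Sect. 5 gives two applications.

## 2 Preliminaries

Unless stated otherwise, $m\ge2$. We write $\mathcal L$ for the space of globally Lipschitz functions on $\mathbb R^m$ and $L(\phi)$ for the Lipschitz constant. Further, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $L^p$ norm, $|A|$ Lebesgue measure, and $\operatorname{osc}=\sup-\inf$. We put

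$$\partial_u\phi=\langle\nabla\phi,u\rangle,\qquad (g\star\mu)(y)=\int g(y+z)\,\mu(dz),$$

and identify a density with its measure. The Clarke generalized gradient satisfies

$$\max_{v\in\partial\phi(\bar x)}\langle v,u\rangle=\operatorname*{ess\,limsup}_{x\to\bar x}\partial_u\phi(x).\tag{2.1}$$

A sequence $\mathbf g=(g_k)$ of Lipschitz functions is *bounded* if $\sup_kL(g_k)<\infty$. We take limits along a free ultrafilter $\mathcal U$ on $\mathbb N$, so that uncountably many sequences converge at once. In this section $C$ and $c$ denote positive constants depending only on $m$.

### 2.1 Almost monotone decompositions

Let $\mathbb T=\mathbb R^m/\mathbb Z^m$. For a Lipschitz function $g$ on $\mathbb T$, the nonnegative number $\operatorname{ess\,sup}\partial_ug$ measures how far $g$ is from decreasing in the direction $u$.

**Proposition 2.1** *Let $(g_k)$ be a bounded sequence on $\mathbb T$ and let $\eta>0$. There are unit vectors $u_1,\dots,u_n$ and bounded sequences $(g_{k,j})_k$ on $\mathbb T$ such that*

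$$g_k=\sum_{j=1}^ng_{k,j},\qquad\sum_{j=1}^n\lim_{\mathcal U}\ \operatorname{ess\,sup}\partial_{u_j}g_{k,j}\le\eta.\tag{2.2}$$

The proof needs two lemmas. The first is a perturbed Loomis–Whitney inequality, proved with the heat flow idea of [5,8]. Both are close in spirit to work on the converse of Rademacher's theorem [2,11].

Put $q=2m/(2m-1)$. For a dyadic cube $P\subset\mathbb T$, let $3P\subset\mathbb T$ be its concentric triple.

**Lemma 2.1** *For each $K\ge2$ there is $\delta>0$ with the following property. Let $\nu_1,\dots,\nu_m$ be nonnegative measures of mass 2 on $\mathbb T$. Suppose $\partial_i\nu_i=\operatorname{div}\sigma_i$, where each vector measure $\sigma_i$ has total variation at most $\delta$. Call $P$ heavy if $\nu_i(3P)>K|P|$ for every $i$. Then the union $H$ of the heavy cubes satisfies $|H|\le CK^{-q}$.*

*Proof* Let $v_i(\cdot,t)=1+e^{t\Delta/2}\nu_i$ and $w_i(\cdot,t)=e^{t\Delta/2}\sigma_i$, so that $\partial_iv_i=\operatorname{div}w_i$. Let $Z_t$ be Brownian motion on $\mathbb T$ with uniform initial law. It is reversible, so

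$$X_i(r)=v_i(Z_{1-r},1-r),\qquad Y(r)=\big(w_i(Z_{1-r},1-r)\big)_{i\le m}\qquad(0\le r<1)$$

are continuous martingales. They satisfy $\mathbb EX_i=3$, $X_i(0)\le C$, $\mathbb E\|Y\|\le m\delta$ and $\|Y(0)\|\le C\delta$.

Suppose $Z_0$ lies in a heavy cube of side $\ell$. With conditional probability at least $c$, the point $Z_{\ell^2}$ is within distance $\ell$ of $Z_0$, and then $v_i(Z_{\ell^2},\ell^2)\ge cK$ for all $i$. It therefore suffices to show that $\min_iX_i$ reaches $cK$ with probability at most $CK^{-q}$.

Put $\gamma=q/m$, $\Phi=\prod_iX_i^\gamma$ and $a_{ij}=\partial_jv_i/v_i$. By Itô's formula, the drift of $\Phi$ is

$$\frac\Phi2\sum_j\Big[\gamma^2\Big(\sum_ia_{ij}\Big)^2-\gamma\sum_ia_{ij}^2\Big].$$

Since $1/\gamma=m-\frac12$, the Cauchy–Schwarz inequality gives $\gamma(\sum_ia_{ij})^2\le\sum_{i\ne j}a_{ij}^2+2a_{jj}^2$. As $v_j\ge1$, the drift is at most

$$\frac{\gamma\Phi}2\sum_j(\operatorname{div}w_j)^2\le\Phi\,\frac{d\langle Y\rangle}{dr},$$

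where $\langle Y\rangle$ is the total quadratic variation.

Fix $r_0<1$. Let $\tau$ be the first time at which $r=r_0$, or $\min_iX_i\ge cK$, or $\max_iX_i\ge K^q$, or $\|Y\|\ge\sqrt\delta$. Before $\tau$ we have $\Phi\le K^{q^2}$, and for small $\delta$ we have $\mathbb E\langle Y\rangle_\tau\le\delta$. Hence $\mathbb E\Phi_\tau\le C+K^{q^2}\delta$. By Markov's inequality and optional stopping,

$$\operatorname{Prob}\Big\{\sup_{r\le r_0}\min_iX_i(r)\ge cK\Big\}\le\frac{C+K^{q^2}\delta}{(cK)^q}+\frac{3m}{K^q}+m\sqrt\delta .$$

Choose $\delta$ small in terms of $K$, and let $r_0\uparrow1$. □

**Lemma 2.2** *For each $s\in(0,1]$ there is $M(s)<\infty$ with the following property. Every 1-Lipschitz function $b$ on $\mathbb T$ with $|\{b\ne0\}|\le s$ is a sum of $M(s)$-Lipschitz functions $b_u$, $u\in\{\pm e_1,\dots,\pm e_m\}$, such that*

$$\sum_u\operatorname{ess\,sup}\partial_ub_u\le Cs^{1/(2m)}.$$

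*Proof* Put $K=s^{-1/q}$. If $K<2$, take $b_{e_1}=b$. Otherwise take $\delta\le s$ as in Lemma 2.1.

Let $O=\{b\ne0\}$. Approximate $b$ by mollifications of $\operatorname{sign}(b)(|b|-t)_+$ with $t\downarrow0$. By the Arzelà–Ascoli theorem, it suffices to treat smooth 1-Lipschitz $b$ with compact support in the open set $O$.

Define a sublinear functional on $C^1(\mathbb T)$ by

$$\pi(g)=\inf\Big\{\sum_u\Big(\max\partial_ug_u+\frac\delta2L(g_u)\Big):\ g_u\in C^1(\mathbb T),\ \sum_ug_u=g\Big\}.$$

It is enough to prove $\pi(b)\le Cs^{1/(2m)}$, since this gives the lemma with $M(s)=C/\delta$.

By the Hahn–Banach theorem there is a linear functional $\lambda\le\pi$ with $\lambda(b)=\pi(b)$. For each $u$ we have $\lambda(g)\le\max\partial_ug+\frac\delta2L(g)$. The Hahn–Banach and Riesz theorems then give

$$\lambda(g)=\int\partial_ug\,d\mu_u+\int\nabla g\cdot dE_u,$$

where $\mu_u$ is a probability measure and $E_u$ has total variation at most $\delta/2$. Comparing $u=e_i$ with $u=-e_i$ shows that the measures $\nu_i=\mu_{e_i}+\mu_{-e_i}$ satisfy the hypotheses of Lemma 2.1.

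Take the dyadic Whitney cubes $Q$ of $O$ and their partition of unity [18, Chap. VI]. Since $|b|\le\operatorname{dist}(\cdot,O^c)$, this gives a finite sum $b=\sum_Qb_Q$ with $L(b_Q)\le C$. The supports $Q^*\subset3Q$ of the $b_Q$ have bounded overlap. For any choice of indices $i(Q)$,

$$\lambda(b)\le C\sum_Q\nu_{i(Q)}(Q^*)+C\delta .$$

If $Q$ lies in no heavy cube, choose $i(Q)$ with $\nu_{i(Q)}(3Q)\le K|Q|$. These cubes contribute at most $Ks$ to the sum.

Every other $Q$ lies in a maximal heavy cube $P$. The whole torus is not heavy, so $P$ has a parent $P'$, and $\nu_i(3P')\le2^mK|P|$ for some $i$. Use this index for all $Q\subset P$. By bounded overlap, these cubes together contribute at most $CK|H|\le CKs$.

Finally, $Ks=s^{1/(2m)}$. □

We also use two standard facts.

* *Lipschitz truncation* [1,14]. Let $1<r<\infty$, $g\in W^{1,r}(\mathbb T)$ and $t>0$. There is a $Ct$-Lipschitz function $g^{[t]}$ that equals $g$ outside a set of measure at most $C_{m,r}(\|\nabla g\|_r/t)^r$.
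* *The M. Riesz theorem*, transferred to $\mathbb T$ [10]. Fourier projections onto open or closed half-spaces through the origin are bounded on $L^r(\mathbb T)$ for $1<r<\infty$, uniformly over the half-spaces.

*Proof of Proposition 2.1* Let $\mathfrak d(\mathbf g)$ be the infimum of the sum in (2.2) over all finite decompositions into bounded sequences. It is subadditive, and we must show that it vanishes. Put $p=4m$.

*Step 1. The bound $\mathfrak d(\mathbf g)\le C\lim_{\mathcal U}\|\nabla g_k\|_p$ holds, even if only the directions $\pm e_i$ are allowed.*

Take $t_0>\lim_{\mathcal U}\|\nabla g_k\|_p$ and put $t_j=2^jt_0$. Choose $l\ge1$ with $t_l\ge\sup_kL(g_k)$, and use $g_k$ itself as $g_k^{[t_l]}$. Write

$$g_k=g_k^{[t_0]}+\sum_{j<l}\big(g_k^{[t_{j+1}]}-g_k^{[t_j]}\big).$$

The first term contributes at most $Ct_0$. The $j$th difference is $Ct_j$-Lipschitz, and for a set of $k$ in $\mathcal U$ it vanishes outside a set of measure $C2^{-jp}$. By Lemma 2.2 it contributes at most $Ct_j4^{-j}$. Summing over $j$ proves the claim.

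*Step 2. For every unit vector $u$,*

$$\mathfrak d(\mathbf g)\le C\lim_{\mathcal U}\|\partial_ug_k\|_p.\tag{2.3}$$

A basis $v_1,\dots,v_m$ of the lattice $\mathbb Z^m$ defines a measure-preserving automorphism of $\mathbb T$. Step 1 in the new coordinates gives

$$\mathfrak d(\mathbf g)\le\frac{C}{\min_i\|v_i\|}\sum_i\lim_{\mathcal U}\|\partial_{v_i}g_k\|_p .$$

Complete a primitive integer vector $v$ to a lattice basis $v,w_2,\dots,w_m$. Apply the last inequality to the basis $v_1=(n+1)v+w_2$, $v_i=nv+w_i$ for $i\ge2$, and let $n\to\infty$. This proves (2.3) for $u=v/\|v\|$. Such directions are dense, so (2.3) holds for all $u$.

*Step 3. Angular decomposition.* We may assume $L(g_k)\le1$. The average of $g_k$ over the first two variables contributes nothing, because its derivative along $e_1$ vanishes. We decompose the remainder.

Fix $n\ge4$. For $0\le j<n$, let $w_j,u_j$ be the rotations of $e_1,e_2$ through the angle $\pi j/n$ in their plane. Let $P_j$ be the Fourier projection onto

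$$\Big\{\zeta:\ \langle\zeta,w_j\rangle\ne0,\quad 0\le\frac{\langle\zeta,u_j\rangle}{\langle\zeta,w_j\rangle}<\tan\frac\pi n\Big\}.$$

These sets partition the frequencies with $(\zeta_1,\zeta_2)\ne0$. Let $P_{j,t}$ be the projection onto the part of the $j$th set where the ratio exceeds $t$. By the M. Riesz theorem all these projections are uniformly bounded on $L^{2p}$. Moreover,

$$\partial_{u_j}P_jg_k=\int_0^{\tan(\pi/n)}P_{j,t}\,\partial_{w_j}g_k\,dt .$$

It follows that

$$\|\partial_{u_j}P_jg_k\|_{2p}\le\frac Cn,\qquad\|\partial_{u_j}P_jg_k\|_2\le\frac Cn\|P_j\nabla g_k\|_2 .$$

Since $\sum_j\|P_j\nabla g_k\|_2^2\le1$, Hölder's inequality with $\vartheta=1/(p-1)$ gives

$$\sum_j\|\partial_{u_j}P_jg_k\|_p\le\frac Cn\sum_j\|P_j\nabla g_k\|_2^\vartheta\le Cn^{-\vartheta/2}.$$

The functions $P_jg_k$ need not be Lipschitz, but $\|\nabla P_jg_k\|_{2p}\le C$. Replace each by its truncation at level $t$, with $r=2p$. By Hölder's inequality this changes its gradient by at most $C/t$ in $L^p$.

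Apply (2.3) with direction $u_j$ to the $j$th truncated sequence. The sum of the truncation errors is a bounded sequence, being a difference of bounded sequences, so Step 1 applies to it. We obtain $\mathfrak d(\mathbf g)\le Cn^{-\vartheta/2}+Cn/t$. Let $t\to\infty$ and then $n\to\infty$. □

## 3 Smooth approximations

**Definition 3.1** A *smoothing rule* with constants $\alpha,\beta>0$ is a family of maps $S_\epsilon:\mathcal L\to C^1(\mathbb R^m)$, $0<\epsilon\le1$, such that for all $\phi$, $x$ and $x'$,

$$|S_\epsilon\phi(x)-\phi(x)|\le\alpha\epsilon L(\phi),\qquad\|\nabla S_\epsilon\phi(x)-\nabla S_\epsilon\phi(x')\|\le\frac{\beta L(\phi)}\epsilon\|x-x'\|.\tag{3.1}$$

The first bound is a uniform version of the Lipschitz dependence on $\epsilon$ in [21, Definition 3.1]. The second is the usual curvature bound in the complexity analysis of smoothing methods [4,15]. A difference quotient with step $\epsilon$ shows that

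$$\|\nabla S_\epsilon\phi\|\le(1+2\alpha+\beta)L(\phi).\tag{3.2}$$

Given a rule, put $\hat f(\cdot,\xi,\epsilon)=S_\epsilon f(\cdot,\xi)$. We call an integrand and a distribution *admissible* if:

* $f(x,\cdot)$ is integrable and $\hat f(x,\cdot,\epsilon)$ is measurable for all $x$ and $\epsilon$;
* $L(f(\cdot,\xi))\le\kappa(\xi)$ for an integrable function $\kappa$.

By (3.2), differentiation and expectation then commute in (1.2).

For a probability density $\rho$ with finite first moment, define the mollification

$$M^\rho_\epsilon\phi(x)=\int\phi(x+\epsilon z)\rho(z)\,dz .$$

Let $n_t$ be the centered Gaussian density with covariance $tI$. Let $\mathcal K$ be the set of probability densities $\rho$ such that

$$\int\|z\|\rho(z)\,dz\le\alpha,\qquad\|\rho-\rho\star n_t\|_1\le m\beta\sqrt t\quad\text{for all }t>0 .$$

**Theorem 3.1** *Let $m\ge2$. For a smoothing rule $S$ the following are equivalent.*

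(a) *Let $\phi_1,\phi_2\in\mathcal L$, $h\in C^1(\mathbb R^m)$ and $(x_k,\epsilon_k)\to(\bar x,0)$. If each $x_k$ is a stationary point of $h+\frac12(S_{\epsilon_k}\phi_1+S_{\epsilon_k}\phi_2)$, then $\bar x$ is a Clarke stationary point of $h+\frac12(\phi_1+\phi_2)$.*

(b) *The rule is asymptotically a convolution. That is, for every sequence $(x_k,\epsilon_k)\to(\bar x,0)$ there are a subsequence and a probability density $\rho$ with finite first moment such that, along the subsequence and for every $\phi\in\mathcal L$,*

$$\nabla S_{\epsilon_k}\phi(x_k+\epsilon_ky)-\nabla M^\rho_{\epsilon_k}\phi(x_k+\epsilon_ky)\to0\quad\text{locally uniformly in }y.\tag{3.3}$$

(c) *For every admissible problem and every sequence $(x_k,\epsilon_k)\to(\bar x,0)$, all cluster points of $\nabla\mathbb E[\hat f(x_k,\xi,\epsilon_k)]$ lie in $\partial F(\bar x)$.*

*When these conditions hold, the density in* (b) *can be taken in $\mathcal K$.*

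The subsequence and the density in (b) do not depend on $\phi$. Since $\mathcal N_{\mathcal X}$ has a closed graph, (c) and (3.2) imply that limits of stationary points of (1.2) are Clarke stationary for (1.1).

To prove (a)⇒(b), we magnify the rule at scale $\epsilon_k$ and first identify the limit on $C^1$ test functions. The rule might still react to oscillations much finer than $\epsilon_k$, or to distant values of the function. We exclude both possibilities afterwards, the first by means of Proposition 2.1.

### 3.1 Operators that preserve monotonicity in every direction

**Proposition 3.1** *Let $\Gamma:\mathcal L\to C^1(\mathbb R^m)$ satisfy $\Gamma0=0$ and the following two conditions.*

(i) *$\partial_u(\Gamma g-\Gamma g')\le\operatorname{ess\,sup}\,(\partial_u(g-g'))_+$ for all $g,g'\in\mathcal L$ and all $u$.*

(ii) *$\operatorname{osc}(\Gamma g-g)$ is bounded on each set $\{g:L(g)\le R\}$.*

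*Then there is a probability measure $\mu$ such that $\nabla\Gamma g=(\nabla g)\star\mu$ for all $g\in\mathcal L\cap C^1$.*

*Proof* *Step 1. Additivity on ridge functions.* A ridge function with direction $a\ne0$ is a function of $\langle a,\cdot\rangle$. Let $g$ be one. Applying (i) to all $u\perp a$ shows that $\Gamma(g_0+g)-\Gamma g_0$ is a ridge function with direction $a$, for every $g_0$.

Let $g'$ be a ridge function whose direction is not parallel to $a$. Then

$$\Gamma(g_0+g+g')-\Gamma(g_0+g)-\Gamma(g_0+g')+\Gamma g_0$$

is a ridge function with both directions, so it is constant. By telescoping,

$$\nabla\Gamma(g+g')=\nabla\Gamma g+\nabla\Gamma g'\tag{3.4}$$

whenever $g$ and $g'$ are finite sums of ridge functions and no direction in $g$ is parallel to one in $g'$.

Fix a unit vector $u$ and put $I_y(\partial_ug)=\partial_u\Gamma g(y)$. By (i), the functional $I_y$ is well defined, monotone and nonexpansive in the supremum norm. Its domain contains all finite sums of bounded measurable ridge functions with directions outside $u^\perp$. It is additive on such sums in the sense of (3.4).

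*Step 2. Tails are negligible.* For $a\notin u^\perp$, let $\tau_{a,R}$ be the indicator of $\{z:|\langle a,z\rangle|>R\}$. Fix $c\in\mathbb R$. The number $I_y(c\tau_{a,R})$ has the sign of $c$ and depends only on $s=\langle a,y\rangle$. As $R\to\infty$, its absolute value decreases to a limit $p_a(s)$.

The function $c\tau_{a,R}$ has a ridge primitive that vanishes on the slab $|\langle a,z\rangle|\le R$. The Lipschitz constant of this primitive does not depend on $R$. By (ii), the integral $\int_{-R}^R|I_y(c\tau_{a,R})|\,ds$ is bounded in $R$. Hence $p_a$ is integrable.

Write $a=b+b'$ with $b,b'$ linearly independent and outside $u^\perp$. Then $\tau_{a,2R}\le\tau_{b,R}+\tau_{b',R}$. The values $\langle b,y\rangle$ and $\langle b',y\rangle$ can be prescribed independently, so

$$p_a(s)\le p_b(t)+p_{b'}(s-t)\qquad\text{for all }s,t .$$

The right side is integrable in $t$. Therefore $p_a(s)=0$ for every $s$.

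*Step 3. Representation by measures.* Fix $y$ and a basis $b_1,\dots,b_m$ of vectors outside $u^\perp$. Call a real trigonometric polynomial *generic* if its nonzero frequencies lie neither in $u^\perp$ nor on the lines $\mathbb Rb_i$.

Let $P$ be generic and let $\psi$ be in the domain of $I_y$. Suppose $|\psi-P|\le c$ everywhere and $|\psi-P|\le\eta$ on $\{z:\max_i|\langle b_i,z\rangle|\le R\}$. Then $\psi$ lies between the two functions $P\pm(\eta+c\sum_i\tau_{b_i,R})$. By Step 1,

$$|I_y(\psi)-I_y(P)|\le\eta+\sum_i\big(|I_y(c\tau_{b_i,R})|+|I_y(-c\tau_{b_i,R})|\big).\tag{3.5}$$

By Step 2 the sum tends to zero as $R\to\infty$.

Every bounded continuous $\psi$ is a bounded, locally uniform limit of generic polynomials $P_n$. To construct them, cut $\psi$ off, periodize it over a large rotated cubic lattice, and take a Fejér mean. For almost every rotation, the nonzero frequencies also avoid any prescribed countable family of lines. The construction preserves nonnegativity.

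By (3.5), the limit of $I_y(P_n)$ exists, depends only on $\psi$, and equals $I_y(\psi)$ when the latter is defined. The resulting functional on bounded continuous functions is positive. It is continuous under bounded, locally uniform convergence, again by (3.5). It is additive, because two functions can be approximated by polynomials with no direction in common. (A constant term may be assigned any direction.)

The functional is therefore linear and is represented by a finite measure $\mu_{y,u}\ge0$:

$$\partial_u\Gamma g(y)=\int\partial_ug\,d\mu_{y,u}\qquad(g\in\mathcal L\cap C^1).$$

In particular $\nabla\Gamma$ is linear on $\mathcal L\cap C^1$. We extend it to complex functions.

*Step 4. Translation invariance.* For $\zeta\ne0$, let $e_\zeta=e^{i\langle\zeta,\cdot\rangle}$. By Step 1, $\Gamma e_\zeta(y)=G_\zeta(\langle\zeta,y\rangle)$ for some function $G_\zeta$. Hence

$$G_\zeta'(\langle\zeta,y\rangle)=i\int e_\zeta\,d\mu_{y,u}\qquad\text{whenever }\zeta\notin u^\perp .$$

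Fourier transforms of finite measures are continuous, so $\mu_{y,u}=\mu_y$ does not depend on $u$. Letting $\zeta\to0$ with $\zeta\perp y-y'$ shows that $\mu_y$ and $\mu_{y'}$ have the same mass. This mass is 1, by (ii) applied to a linear function.

Let $\tilde\mu_y$ be the image of $\mu_y$ under $z\mapsto z-y$. Its characteristic function at $\zeta$ is $k_\zeta(\langle\zeta,y\rangle)$, where $k_\zeta(s)=-ie^{-is}G_\zeta'(s)$.

By linearity and (ii), $G_\zeta(s)-e^{is}$ stays within $C\|\zeta\|$ of a constant, with $C$ independent of $\zeta$. Its derivative is $ie^{is}(k_\zeta(s)-1)$. Integration by parts gives

$$\Big|\int_t^{t+1}(1-k_\zeta(s))\,ds\Big|\le3C\|\zeta\|\qquad(t\in\mathbb R).\tag{3.6}$$

Let $\omega$ be linearly independent of $\zeta$. Given $r$ and $s$, choose $y$ with $\langle\zeta,y\rangle=s$ and $\langle\omega,y\rangle=r-s$. The Cauchy–Schwarz inequality for $\tilde\mu_y$ gives

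$$|k_{\zeta+\omega}(r)-k_\zeta(s)|^2\le2\big(1-\operatorname{Re}k_\omega(r-s)\big).$$

Apply this with two values $s,s'$ and integrate over $r\in[0,1]$. By (3.6), $|k_\zeta(s)-k_\zeta(s')|^2\le24C\|\omega\|$. Letting $\omega\to0$ shows that $k_\zeta$ is constant. Thus $\tilde\mu_y$ does not depend on $y$, and it is the required measure. □

### 3.2 Magnifying a smoothing rule

Throughout this subsection we assume condition (a).

**Lemma 3.1** *Let $(x_k,\epsilon_k)\to(\bar x,0)$ and $\phi,\phi'\in\mathcal L$. Every cluster point of $\nabla S_{\epsilon_k}\phi(x_k)-\nabla S_{\epsilon_k}\phi'(x_k)$ lies in $\partial(\phi-\phi')(\bar x)$.*

*Proof* Suppose $v_k:=\frac12\nabla(S_{\epsilon_k}\phi_1+S_{\epsilon_k}\phi_2)(x_k)\to v$. After moving the $x_k$ slightly and passing to a subsequence, we may assume $0<\|x_{k+1}-\bar x\|\le\frac14\|x_k-\bar x\|$.

Let $\theta$ be smooth and supported in the unit ball, with $\theta(0)=1$. Put

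$$h(x)=-\langle v,x\rangle+\sum_k\langle v-v_k,x-x_k\rangle\,\theta\Big(\frac{2(x-x_k)}{\|x_k-\bar x\|}\Big).$$

The summands have disjoint supports and tend to zero in $C^1$. Hence $h\in C^1$, $\nabla h(x_k)=-v_k$ and $\nabla h(\bar x)=-v$. Condition (a) gives $2v\in\partial(\phi_1+\phi_2)(\bar x)$.

For the pair $(\phi',-\phi')$, this and (3.2) show that $\nabla S_{\epsilon_k}\phi'(x_k)+\nabla S_{\epsilon_k}(-\phi')(x_k)\to0$. The pair $(\phi,-\phi')$ then gives the lemma. □

Fix a sequence $(x_k,\epsilon_k)\to(\bar x,0)$. Along a subsequence, $(x_k-\bar x)/\epsilon_k$ is either bounded or tends to infinity in norm. In the bounded case we replace $x_k$ by $\bar x$. This is harmless because (3.3) is locally uniform in $y$.

In either case we can choose $3\le R_k\to\infty$ so that the annuli

$$W_k=\{x:\ \epsilon_k/R_k\le\|x-x_k\|\le R_k\epsilon_k\}$$

omit $\bar x$ and shrink to $\bar x$. After passing to a further subsequence, they are pairwise disjoint. Define

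$$B_k\phi(y)=\frac{\phi(x_k+\epsilon_ky)-\phi(x_k)}{\epsilon_k},\qquad T_k\phi(y)=\frac{S_{\epsilon_k}\phi(x_k+\epsilon_ky)-\phi(x_k)}{\epsilon_k}.$$

Along $\mathcal U$, the functions $B_k\phi$ converge locally uniformly to some $B\phi$, and the functions $T_k\phi$ converge in $C^1_{\rm loc}$ to some $T\phi$. By (3.1), $|T\phi-B\phi|\le\alpha L(\phi)$ and $\nabla T\phi$ is $\beta L(\phi)$-Lipschitz. In particular $T0=0$. Lemma 3.1 and (2.1) give

$$\partial_u(T\phi-T\phi')(y)\le\operatorname*{ess\,limsup}_{x\to\bar x}\partial_u(\phi-\phi')(x)\qquad\text{for all }y,u.\tag{3.7}$$

Next we place test functions in the annuli. The cutoff

$$\chi_k(z)=\min\Big\{1,\Big(2-\frac{2\,|\log\|z\||}{\log R_k}\Big)_+\Big\}$$

equals 1 for $R_k^{-1/2}\le\|z\|\le R_k^{1/2}$, and it satisfies $\|z\|\,\|\nabla\chi_k(z)\|\le2/\log R_k$. For a bounded sequence $\mathbf g=(g_k)$ in $\mathcal L$, let $J\mathbf g$ vanish outside $\bigcup_kW_k$, and on $W_k$ put

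$$J\mathbf g(x_k+\epsilon_kz)=\epsilon_k\chi_k(z)\big(g_k(z)-g_k(0)\big).$$

Then $J\mathbf g\in\mathcal L$, and almost everywhere on $W_k$,

$$\|\nabla J\mathbf g(x_k+\epsilon_kz)-\chi_k(z)\nabla g_k(z)\|\le2L(g_k)/\log R_k.\tag{3.8}$$

On each compact subset of $\mathbb R^m\setminus\{0\}$ we have $\nabla B_kJ\mathbf g=\nabla g_k$ for large $k$.

For $A\in\mathcal U$ and $g\in\mathcal L$, we write $J_Ag$ for $J\mathbf g$ when $g_k=g$ for $k\in A$ and $g_k=0$ otherwise. Then $BJ_Ag=g-g(0)$.

**Lemma 3.2** *There is $\rho\in\mathcal K$ such that, for all $\phi_0\in\mathcal L$, $A\in\mathcal U$ and $g\in\mathcal L\cap C^1$,*

$$\nabla T(\phi_0+J_Ag)-\nabla T\phi_0=(\nabla g)\star\rho.\tag{3.9}$$

*Moreover, $(\nabla g)\star\rho$ is $\beta L(g)$-Lipschitz.*

*Proof* The map $\Gamma g=T(\phi_0+J_Ag)-T\phi_0$ satisfies the hypotheses of Proposition 3.1. Condition (i) follows from (3.7) and (3.8), and condition (ii) from the bound on $T-B$. So (3.9) holds with a probability measure $\mu^{\phi_0,A}$ in place of $\rho$.

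This measure does not depend on $\phi_0$. Indeed, (3.7) gives $\|\nabla T(\phi_0+tJ_Ag)-\nabla T(tJ_Ag)\|\le L(\phi_0)$, and we may divide by $t$ and let $t\to\infty$.

It does not depend on $A$ either. If $\partial_ug\ge0$, then (3.7) and (3.8) give $\int\partial_ug\,d\mu^{0,A}\le\int\partial_ug\,d\mu^{0,\mathbb N}$. For arbitrary $g$ and unit $u$, applying this to $L(g)\langle u,\cdot\rangle\pm g$ yields equality. Call the common measure $\mu$.

Take $\phi_0=0$ and $A=\{k:k\ge l\}$, and let $l\to\infty$. By (3.8) we obtain the stated Lipschitz bound. We also obtain $\operatorname{osc}(g\star\mu-g)\le2\alpha L(g)$ for bounded $g\in\mathcal L\cap C^1$, and hence for all bounded $g\in\mathcal L$ by approximation. Apply this to

$$g(z)=(R-\|z-Re_1\|)_+-(R-\|z+Re_1\|)_+$$

and compare the points $\pm Re_1$. The result is $\int\min(\|z\|,R)\,d\mu\le\alpha$ for every $R$.

Finally, let $\psi$ be continuous with $|\psi|\le1$. Then $L(\psi\star n_t)\le t^{-1/2}$, so

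$$\Big|\frac d{dt}\int\psi\star n_t\,d\mu\Big|=\frac12\big|\Delta\big((\psi\star n_t)\star\mu\big)(0)\big|\le\frac{m\beta}{2\sqrt t}.$$

Thus $\mu$ is within $m\beta\sqrt t$ of its convolution with $n_t$ in total variation norm. It follows that $\mu$ has a density $\rho$, and $\rho\in\mathcal K$. □

The next lemma localizes (3.7). Let $u$ be a unit vector and let $\psi$ be bounded and continuous. We write $\partial_u\phi\preceq\psi$ if, for every compact $Q\subset\mathbb R^m\setminus\{0\}$,

$$\lim_{\mathcal U}\ \operatorname*{ess\,sup}_Q\,(\partial_uB_k\phi-\psi)\le0 .$$

**Lemma 3.3** *If $\partial_u(\phi-\phi')\preceq\psi$, then*

$$\partial_u(T\phi-T\phi')\le\psi\star\rho\qquad\text{and}\qquad\partial_u\big((B\phi-B\phi')\star\rho\big)\le\psi\star\rho .$$

*Proof* The second inequality holds because $\partial_uB(\phi-\phi')\le\psi$ almost everywhere.

For the first, put $L=L(\phi-\phi')$ and fix $\eta>0$. Take $b\in C_c^\infty(\mathbb R^m\setminus\{0\})$ with $0\le b\le(L-\psi-\eta)_+$. The function $g(z)=-\int_{-\infty}^0b(z+tu)\,dt$ belongs to $\mathcal L\cap C^1$, and $\partial_ug=-b$.

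Let $A\in\mathcal U$ be the set of $k$ for which $\partial_uB_k(\phi-\phi')\le\psi+\eta$ almost everywhere on $\operatorname{supp}b$. For these $k$ we have $\partial_uB_k(\phi-\phi')\le L-\chi_kb$ almost everywhere. By (3.8),

$$\operatorname*{ess\,limsup}_{x\to\bar x}\partial_u(\phi-\phi'-J_Ag)(x)\le L .$$

Now (3.7) and (3.9) give

$$\partial_uT\phi\le\partial_uT(\phi'+J_Ag)+L=\partial_uT\phi'+(L-b)\star\rho .$$

Let $b$ tend to $(L-\psi-\eta)_+$ almost everywhere, and then let $\eta\downarrow0$. □

**Lemma 3.4** *For every $\phi\in\mathcal L$, $\ \nabla T\phi=(\nabla B\phi)\star\rho$.*

*Proof* Put $D\phi=T\phi-(B\phi)\star\rho$. We must show that $D\phi$ is constant.

*Step 1. A seminorm.* Let $w\in C^1(\mathbb R^m)$ have an integrable gradient. By the Gagliardo–Nirenberg–Sobolev inequality, there is a unique constant whose subtraction leaves a function $w^\circ\in L^{m/(m-1)}$. Let $\|w\|_*$ be the supremum of $\int|w^\circ|$ over balls of radius 1. This is a seminorm, and it vanishes only on constants.

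Let $u$ be a unit vector. On almost every line parallel to $u$, the function $w^\circ$ tends to zero at both ends. On such a line $|w^\circ|$ is bounded by the integral of $(\partial_uw)_+$. Hence

$$\|w\|_*\le2\int(\partial_uw)_+ .$$

Let $\mathbf g,\mathbf g'$ be bounded sequences supported in a common compact set. Lemma 3.3, applied with compactly supported majorants, shows that $TJ\mathbf g$ and $(BJ\mathbf g)\star\rho$ have integrable gradients, and likewise for $\mathbf g'$. The same lemma then gives

$$\partial_uJ(\mathbf g-\mathbf g')\preceq\psi\ \text{ and }\ \psi\ge0\quad\Longrightarrow\quad\|DJ\mathbf g-DJ\mathbf g'\|_*\le4\int\psi.\tag{3.10}$$

If $g_k\to g$ in $C^1$ along $\mathcal U$, then Lemma 3.3 with directions $\pm u$ and majorants $\pm\partial_ug$ shows that $DJ\mathbf g$ is constant.

*Step 2. Fine oscillations.* Let $\mathbf g$ be any bounded sequence supported in a compact set. Take a smooth function $0\le\theta\le1$ that equals 1 on this set and is supported inside a cube $Q$. Let $\tilde g_k$ be the $Q$-periodic extension of $g_k|_Q$.

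Given $\eta>0$, Proposition 2.1 (rescaled to $Q$) yields $\tilde g_k=\sum_{j\le n}g_{k,j}$ with periodic summands such that

$$L(g_{k,j})\le M,\qquad\partial_{u_j}g_{k,j}\le c_{k,j},\qquad\sum_j\lim_{\mathcal U}c_{k,j}\le\eta .$$

Let $\omega_r$ be a smooth probability density supported in the ball of radius $r$. Then

$$g_k=\theta\cdot(\tilde g_k\star\omega_r)+\sum_{j=1}^n\theta\cdot(g_{k,j}-g_{k,j}\star\omega_r).$$

The first term converges in $C^1$ along $\mathcal U$. The derivative of the $j$th summand along $u_j$ is at most

$$\psi_{k,j}=\theta\cdot\big(c_{k,j}-(\partial_{u_j}g_{k,j})\star\omega_r\big)+Mr\|\nabla\theta\| .$$

The expression in parentheses is nonnegative, and its mean over $Q$ is $c_{k,j}$. Therefore

$$\psi_{k,j}\ge0,\qquad\int\psi_{k,j}\le|Q|\,c_{k,j}+Mr\|\nabla\theta\|_1 .$$

For fixed $r$, the functions $\psi_{k,j}$ converge uniformly along $\mathcal U$. Add the summands one at a time and apply (3.10) at each step. This gives

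$$\|DJ\mathbf g\|_*\le4|Q|\eta+4nMr\|\nabla\theta\|_1 .$$

Letting $r\downarrow0$ and then $\eta\downarrow0$ shows that $DJ\mathbf g$ is constant.

*Step 3. Distant values.* Let $\phi\in\mathcal L$. Take $\theta\in C_c^\infty$ equal to 1 on the unit ball, and put $g_k=\theta(\cdot/R)B_k\phi$. Since $B_k\phi(0)=0$, we have $L(\phi-J\mathbf g)\le CL(\phi)$ with $C$ independent of $R$.

On compact subsets of $\{0<\|z\|<R\}$, the gradient of $B_k(\phi-J\mathbf g)$ vanishes for large $k$. By Step 2 and Lemma 3.3,

$$\|\nabla D\phi(y)\|=\|\nabla D\phi(y)-\nabla DJ\mathbf g(y)\|\le2CL(\phi)\int_{\|y+z\|\ge R/2}\rho(z)\,dz .$$

Let $R\to\infty$. □

### 3.3 Proof of Theorem 3.1

(a)⇒(b). Use the subsequence constructed in Sect. 3.2. By a diagonal argument, choose an infinite set $A_0\subset\mathbb N$ along which $\nabla T_k(J_{\mathbb N}g)(0)$ converges for all $g=\cos\langle\zeta,\cdot\rangle$ and $g=\sin\langle\zeta,\cdot\rangle$ with $\zeta\in\mathbb Q^m$.

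By (3.9), these limits determine the characteristic function of $\rho$. Hence all free ultrafilters containing $A_0$ give the same density $\rho\in\mathcal K$.

Along any such ultrafilter, $\nabla B_k\phi\to\nabla B\phi$ in the weak-star topology of $L^\infty$. By Lemma 3.4, the bounded sequence

$$\nabla T_k\phi(y)-\big((\nabla B_k\phi)\star\rho\big)(y)$$

tends to zero along every such ultrafilter, and therefore along $A_0$. This sequence is the left side of (3.3). It is equicontinuous in $y$, by (3.1) and the continuity of translation in $L^1$. So the convergence is locally uniform.

(b)⇒(c). Suppose $\nabla\mathbb E[\hat f(x_k,\xi,\epsilon_k)]\to v$, and take the subsequence and density given by (b). They do not depend on $\xi$, and $M_\epsilon^\rho$ commutes with expectation. Dominated convergence gives

$$v=\lim_k\nabla M^\rho_{\epsilon_k}F(x_k)=\lim_k\int\nabla F(x_k+\epsilon_kz)\rho(z)\,dz .$$

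By Fatou's lemma and (2.1), $v\in\partial F(\bar x)$.

(c)⇒(a). Apply (c) to two equally likely scenarios. At the stationary points $x_k$, the averaged gradients converge to $-\nabla h(\bar x)$. □

*Remark 3.1* The theorem fails for $m=1$. Interpolate $\phi$ linearly on $\epsilon\mathbb Z$, and then mollify at radius $\epsilon/4$. This rule is linear and its derivatives are local averages of $\phi'$, so (a) holds. However, $(S_\epsilon\phi)'(\epsilon y)=(\phi(\epsilon)-\phi(0))/\epsilon$ for $y\in[\frac14,\frac34]$. With $x_k=0$ and $\phi=J_{\mathbb N}\sin$, condition (b) would make $\cos\star\rho$ equal to $\sin1$ on an interval, which is impossible.

## 4 Convergence of SAA stationary points

The two-scenario condition also decides the behavior of (1.3). The difficulty is that the density in Theorem 3.1 depends on the sequence of points, which now depends on the sample. We deal with this by splitting the sample into blocks.

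**Theorem 4.1** *Let $m\ge2$ and let $S$ be a smoothing rule. Conditions* (a)–(c) *of Theorem 3.1 are equivalent to the following.*

(d) *Let the problem be admissible, and let $\epsilon_N\to0$ be a deterministic sequence with $\log(1/\epsilon_N)/N\to0$. Then w.p.1, whenever $N_k\to\infty$ and $x_k\to\bar x$, all cluster points of $\nabla\hat f_{N_k}(x_k,\epsilon_{N_k})$ lie in $\partial F(\bar x)$.*

*If these conditions hold, then for problems and parameters as in* (d), *w.p.1 every accumulation point of stationary points of* (1.3) *satisfies $0\in\partial F(\bar x)+\mathcal N_{\mathcal X}(\bar x)$.*

*Proof* Assume (a). Fix a closed ball $\mathcal C$ and $\eta>0$, and put $\bar\kappa=\mathbb E[\kappa(\xi)]$. The set $\mathcal K$ is totally bounded in $L^1$ by the Kolmogorov–Riesz criterion. Choose a finite set $\mathcal R$ of $C_c^\infty$ probability densities such that every member of $\mathcal K$ is within $\eta$ of $\mathcal R$.

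Split the sample into consecutive blocks of length $n$. Let $F^j$, $\hat F^j(\cdot,\epsilon)$ and $\kappa^j$ be the averages of $f(\cdot,\xi^i)$, $\hat f(\cdot,\xi^i,\epsilon)$ and $\kappa(\xi^i)$ over block $j$. Define

$$d^j(x,\epsilon)=\max_{\rho\in\mathcal R}\|\nabla M^\rho_\epsilon(F^j-F)(x)\|,$$

$$e^j_l=\sup_{x\in\mathcal C,\ N\ge l}\ \min_{\rho\in\mathcal R}\|\nabla\hat F^j(x,\epsilon_N)-\nabla M^\rho_{\epsilon_N}F^j(x)\| .$$

Both are measurable, by continuity in $x$. For $x\in\mathcal C$, $N\ge l$ and any $\bar x$,

$$\operatorname{dist}\big(\nabla\hat F^j(x,\epsilon_N),\partial F(\bar x)\big)\le e^j_l+d^j(x,\epsilon_N)+\max_{\rho\in\mathcal R}\operatorname{dist}\big(\nabla M^\rho_{\epsilon_N}F(x),\partial F(\bar x)\big).\tag{4.1}$$

The last term tends to zero as $x\to\bar x$ and $N\to\infty$. We bound the averages of the other two over the $\lfloor N/n\rfloor$ complete blocks.

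Each vector in the definition of $d^j$ is the mean of $n$ centered i.i.d. vectors bounded by $\kappa(\xi^i)+\bar\kappa$. By truncation and a variance estimate, we can fix $n$ so that $\mathbb E\,d^j(x,\epsilon)\le\eta$ for all $x$ and $\epsilon$.

Next choose $K$ so that

$$\mathbb E\big[(\kappa^j+\bar\kappa)\mathbf 1_{\{\kappa^j+\bar\kappa>K\}}\big]\le\eta .$$

On blocks with $\kappa^j+\bar\kappa\le K$, the function $d^j(\cdot,\epsilon)$ is bounded by $K$ and has Lipschitz constant $O(K/\epsilon)$. Apply Hoeffding's inequality on a net of $O(\epsilon_N^{-m})$ points in $\mathcal C$. This gives

$$\operatorname{Prob}\Big\{\sup_{x\in\mathcal C}\frac1{\lfloor N/n\rfloor}\sum_jd^j(x,\epsilon_N)\mathbf 1_{\{\kappa^j+\bar\kappa\le K\}}>3\eta\Big\}\le C\epsilon_N^{-m}e^{-2\lfloor N/n\rfloor\eta^2/K^2},$$

with $C$ independent of $N$. The right side is summable. The Borel–Cantelli lemma, with the strong law for the remaining blocks, shows that w.p.1 the supremum over $\mathcal C$ of the average of the $d^j$ has upper limit at most $4\eta$.

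Each block involves finitely many Lipschitz functions. Theorem 3.1(b) with $\rho\in\mathcal K$, together with compactness of $\mathcal C$, therefore gives $\lim_le^j_l\le\eta\kappa^j$. By (3.2) and dominated convergence, we can fix $l$ with $\mathbb Ee^j_l\le\eta(\bar\kappa+1)$. The strong law applies to the i.i.d. variables $e^j_l$.

Now average (4.1) over the blocks, using the convexity of $\partial F(\bar x)$. The incomplete block is negligible, because $\kappa(\xi^N)/N\to0$ w.p.1. So w.p.1, for every interior point $\bar x$ of $\mathcal C$, the cluster points in (d) lie within $\eta(\bar\kappa+5)$ of $\partial F(\bar x)$. Countably many choices of $\eta$ and $\mathcal C$ give (d).

Conversely, assume (d), and let $x_k,\epsilon_k$ be as in (a). Choose increasing integers $N_k\ge k\log(1/\epsilon_k)$, and use the parameter $\epsilon_k$ for $N_k\le N<N_{k+1}$. Apply (d) to the two equally likely scenarios. Their empirical frequencies tend to $\frac12$, so (3.2) gives (a).

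The last assertion follows from (d), the almost sure boundedness of the gradients, and the closed graph of $\mathcal N_{\mathcal X}$. □

*Remark 4.1* Some restriction on $\epsilon_N$ is needed even for exact convolution. In the example of [19, Sect. 3.2], $F$ is $\frac12$-Lipschitz, while the sample average has slope 1 on a random interval of exponentially small length. A compactly supported mollifier of smaller radius leaves that slope unchanged at the center of the interval.

## 5 Applications

### 5.1 The price of Clarke stationarity in high dimension

A rule that approximates a 1-Lipschitz function within $\delta$ guarantees a gradient with Lipschitz constant $\alpha\beta/\delta$. The product $\alpha\beta$ therefore governs the standard step size of a gradient method applied to (1.2) or (1.3).

**Theorem 5.1** *Let $m\ge2$.*

(i) *Every smoothing rule that satisfies condition* (a) *has $\alpha\beta\ge\sqrt m/2$.*

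(ii) *There is a smoothing rule that satisfies* (a) *with $\alpha\beta=\sqrt m$.*

(iii) *There is a gradient consistent smoothing rule with $\alpha=\beta=1$.*

*Proof* (i) Let $Z$ have the density $\rho$ of Lemma 3.2. Apply the Lipschitz bound of that lemma to $C^1$ approximations of $g(z)=|z_i|$. It shows that the distribution function of $Z_i$ is $\beta/2$-Lipschitz.

Thus $\operatorname{Prob}\{|Z_i|\le t\}\le\beta t$, and so $\mathbb E|Z_i|\ge1/(2\beta)$. Summing over $i$ gives

$$\frac m{2\beta}\le\mathbb E\sum_i|Z_i|\le\sqrt m\;\mathbb E\|Z\|\le\sqrt m\,\alpha .$$

(ii) Convolution with the standard Gaussian density satisfies (b). It satisfies (3.1) with $\alpha=\sqrt m$ and $\beta=1$, as in [12].

(iii) We use the Lasry–Lions regularization [16]. Leave constant functions unchanged. Otherwise put $\lambda=\epsilon/L(\phi)$ and

$$S_\epsilon\phi(x)=\sup_w\inf_z\Big\{\phi(x+w+z)+\frac{\|z\|^2}{4\lambda}-\frac{\|w\|^2}{2\lambda}\Big\}.$$

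This function has a $1/\lambda$-Lipschitz gradient [3,16], and $\phi-\lambda L(\phi)^2\le S_\epsilon\phi\le\phi$. Hence $\alpha=\beta=1$.

Both extrema may be restricted to the ball of radius $4\epsilon$. Each difference quotient of $S_\epsilon\phi$ is therefore at most the supremum of the corresponding difference quotients of $\phi$ at points within distance $8\epsilon$. By (2.1), limits of gradients of $S_\epsilon\phi$ lie in $\partial\phi$. □

The constructions in (ii) and (iii) are classical, and the new part is (i). The rule in (iii) gives weakly stationary limits in (1.2), by gradient consistency and Fatou's lemma applied to support functions, as in [21, Theorem 3.1]. Within the class of smoothing rules, passing from weak stationarity to Clarke stationarity therefore costs a factor of order $\sqrt m$. Gaussian smoothing is optimal up to a factor of two.

### 5.2 Invariant rules

If a rule treats all locations and scales alike and depends continuously on the function, the asymptotic conclusion becomes exact.

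**Corollary 5.1** *Let $m\ge2$ and let $S$ be a smoothing rule with the following two properties.*

(i) *For all $\phi,x,y,\epsilon$, we have $S_\epsilon\phi(x+\epsilon y)=\phi(x)+\epsilon S_1g(y)$, where $g=(\phi(x+\epsilon\,\cdot)-\phi(x))/\epsilon$.*

(ii) *$\nabla S_1g_k(0)\to\nabla S_1g(0)$ whenever a bounded sequence $(g_k)$ converges locally uniformly to $g$.*

*Then $S$ satisfies condition* (a) *if and only if there is a single probability density $\rho$ with finite first moment such that $\nabla S_\epsilon\phi=\nabla M^\rho_\epsilon\phi$ for all $\phi$ and $\epsilon$.*

*Proof* Sufficiency follows from Theorem 3.1. For necessity, carry out the construction of Sect. 3.2 with $x_k=\bar x=0$.

Let $g\in\mathcal L$ with $g(0)=0$, and put $\phi=J_{\mathbb N}g$. Then $B_k\phi\to g$ locally uniformly, and $T_k\phi=S_1B_k\phi$ by (i). By (ii) and Lemma 3.4,

$$\nabla S_1g(0)=\nabla T\phi(0)=\int\nabla g(z)\rho(z)\,dz .$$

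Property (i) transfers this identity to every function, point and scale. □

## References

1. Acerbi, E., Fusco, N.: Semicontinuity problems in the calculus of variations. Arch. Ration. Mech. Anal. **86**, 125–145 (1984)
2. Alberti, G., Csörnyei, M., Preiss, D.: Structure of null sets in the plane and applications. In: European Congress of Mathematics, pp. 3–22. European Mathematical Society, Zürich (2005)
3. Attouch, H., Azé, D.: Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. Ann. Inst. H. Poincaré Anal. Non Linéaire **10**, 289–312 (1993)
4. Beck, A., Teboulle, M.: Smoothing and first order methods: a unified framework. SIAM J. Optim. **22**, 557–580 (2012)
5. Bennett, J., Carbery, A., Tao, T.: On the multilinear restriction and Kakeya conjectures. Acta Math. **196**, 261–302 (2006)
6. Burke, J.V., Chen, X., Sun, H.: The subdifferential of measurable composite max integrands and smoothing approximation. Math. Program. **181**, 229–264 (2020)
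7. Burke, J.V., Hoheisel, T., Kanzow, C.: Gradient consistency for integral-convolution smoothing functions. Set-Valued Var. Anal. **21**, 359–376 (2013)
8. Carlen, E.A., Lieb, E.H., Loss, M.: A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. J. Geom. Anal. **14**, 487–520 (2004)
9. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**, 71–99 (2012)
10. Coifman, R.R., Weiss, G.: Transference Methods in Analysis. American Mathematical Society, Providence (1977)
11. De Philippis, G., Rindler, F.: On the structure of $\mathcal A$-free measures and applications. Ann. Math. **184**, 1017–1039 (2016)
12. Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing for stochastic optimization. SIAM J. Optim. **22**, 674–701 (2012)
13. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
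14. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
15. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022). arXiv:2104.06763
16. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
19. Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)
20. Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)
21. Xu, H., Zhang, D.: Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications. Math. Program. **119**, 371–401 (2009)
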